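# No Better Noise: Minimax Regret of Fixed Mechanisms in Multi-Agent Locally Private Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines what the choice of noise can achieve in locally differentially private (LDP) multi-agent reinforcement learning. Algorithms for linear mixture MDPs pass each user's regression data through a fixed mechanism. With $n$ agents, $d$ features per agent and $K$ episodes, their regret is $\widetilde O((nd)^{5/4}K^{3/4}/\sqrt\epsilon)$, while the known lower bound grows as $\sqrt K$. We show that the upper bound is the correct one. For a fixed horizon, and initial states chosen after the policy is broadcast, the minimax regret of this architecture is
$$\widetilde\Theta\Big(\min\Big\{K,\ (nd)^{5/4}K^{3/4}/\sqrt\epsilon,\ nd\sqrt{K/\delta}\Big\}\Big).$$
The lower bound holds for every $(\epsilon,\delta)$-LDP mechanism, additive or not, and for every server. The exponent $3/4$ persists in constant dimension when the mechanism reads the whole trajectory. It also persists for uniform and bounded Laplace noise with any fixed endpoints.

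## 1 Introduction

In LDP reinforcement learning (RL), each episode belongs to a user who randomizes her data before releasing it. The MA-LDP algorithm of Anonymous (2025) treats multi-agent linear mixture MDPs, building on Liao et al. (2021). Its users add noise to the statistics of a value-targeted regression. The same order of regret, $(nd)^{5/4}K^{3/4}$, is derived there for Gaussian, Laplace, uniform and bounded Laplace noise.

That paper leaves open whether another noise lowers the regret, what the optimal scaling in $n$ is, and whether a matching lower bound exists. We answer these questions for mechanisms that are fixed before learning starts. Our contributions are as follows.

**(a) A matching lower bound.** No mechanism applied to the regression data, combined with any server, improves the dependence on $n$, $d$, $K$ or $\epsilon$ when $\delta$ is small. We determine the minimax regret for all $\epsilon,\delta\in[0,1]$ (Theorems 1 and 3).

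**(b) A barrier for all fixed mechanisms.** The exponent remains $3/4$ when the mechanism sees the entire trajectory and is designed for the feature map. Two actions per agent suffice (Theorem 2).

**(c) The role of the support.** Bounded noise matches Gaussian noise. When $\delta\le\epsilon/\sqrt{ndK}$, it cannot do better by more than logarithmic factors. Each of the four noises above has exponent exactly $3/4$ at any fixed scale and endpoints (Corollary 1).

### 1.1 Related Works

Liao et al. (2021) prove a $K^{3/4}$ upper bound and a $\sqrt K$ lower bound for linear mixture MDPs. Fixed trajectory mechanisms are the model used in tabular RL by Garcelon et al. (2021) and Richard (2026), where the regret grows as $\sqrt K$.

For linear contextual bandits, Zheng et al. (2020) obtain $K^{3/4}$ and conjecture that it is optimal. Li et al. (2024), Chen and Rakhlin (2025) and Chen et al. (2025) reach $\sqrt K$ by redesigning the mechanism during learning. The closest negative result is Theorem 2 of Li et al. (2024). It shows that offline regression under Laplace input perturbation has mean absolute error $\Omega(K^{-1/3})$. To our knowledge, no regret lower bound with exponent above $1/2$ was known for these models in fixed dimension.

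Several ideas are borrowed. Covariates in a thin slab appear in Li et al. (2024), with a known orientation. Hiding a halfspace from a non-interactive mechanism is the theme of Daniely and Feldman (2019) and Dagan and Feldman (2020). Lemma 1 adapts the eating procedure of Bogomolnaia and Moulin (2001). Lemma 2 is a Gaussian form of the smoothing property of the Radon transform. Lemma 3 follows Duchi et al. (2013), with a passage from approximate to pure privacy in the spirit of Bun et al. (2018). The upper bound is essentially that of Zheng et al. (2020) and Liao et al. (2021). We reprove it so that both bounds refer to one model.

## 2 Preliminaries

Throughout, $D=nd$, and $c,C>0$ are absolute constants. Division by zero gives $+\infty$.

**Local differential privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-LDP if
$$\mathbb P(\mathcal M(I)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(I')\in E)+\delta$$
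for all inputs $I,I'$ and events $E$. We take $\epsilon,\delta\in[0,1]$.

We say that $\mathcal M$ has *leakage at most $L$* if its output densities satisfy $q_I\le q^*$ for all $I$, where $\int q^*\le L$. Then $\log L$ bounds the maximal leakage of Issa et al. (2020).

**Multi-agent MDP.** There are finitely many global states, a horizon $H\ge2$, and finite joint action sets $\mathcal A(s)=\prod_{i\le n}\mathcal A^i(s)$. The team reward $\bar r_h(s,a)\in[0,1]$ is known. Transitions are
$$\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^\star\rangle,\qquad \theta_h^\star\in\mathbb R^D,\quad\|\theta_h^\star\|\le B.$$
The features are known, and $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $H$ whenever $0\le V\le H$. We allow $2\le B\le\sqrt D$. Anonymous (2025) and Liao et al. (2021) use $B=\sqrt D$. Let $\Theta$ be the set of parameters of norm at most $B$ that define a transition kernel.

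**Value functions.** $V_h^\pi(s)$ is the expected team reward of policy $\pi$ from state $s$ at stage $h$, and $V_h^\star=\max_\pi V_h^\pi$.

## 3 Fixed Mechanisms for Multi-Agent RL

Episode $k$ has three steps.

1. The server uses earlier messages and its own randomness to broadcast a joint policy $\pi_k$, which may be randomized.
2. The environment sees the broadcast and selects the initial state $s_1^k$.
3. The agents run $\pi_k$, and the user releases one output of $\mathcal M$.

For a deterministic server, such as that of MA-LDP, step 2 is the usual adaptive adversary that sees past messages.

**Definition 1 (Trajectory mechanism).** A trajectory mechanism takes $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ as input. It is chosen before the first episode and may depend on the features and rewards.

For the second class, the server also broadcasts regression targets $V^i_{k,h}$ for each agent $i$, with $V^i_{k,H+1}=0$. We require them to be *admissible*. This means that $V^i_{k,h}(s)$ lies between the smallest and largest total reward of a path that starts at $(s,h)$ and uses only transitions with $\phi\ne0$.

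**Definition 2 (Value-targeted mechanism).** A value-targeted mechanism takes as input the record
$$\big(\phi_{V^i_{k,h+1}}(s_h,a_h),\ V^i_{k,h+1}(s_{h+1})\big)_{i\le n,\ h\le H}.$$
It is an arbitrary randomized map that depends only on $(n,d,H,B,K,\epsilon,\delta)$.

Definition 2 includes any noise added to any statistic of the record. With known rewards, the targets of MA-LDP are admissible when $H=2$. For larger $H$ they become admissible after clipping, which preserves optimism. Some such condition is needed, since the digits of an unrestricted target could reprogram the mechanism.

**Performance metric.** The regret is
$$R_K=\mathbb E\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big].$$

## 4 A Generic Optimistic Algorithm

All agents share one target. Writing $V=V_{k,h+1}$ and suppressing $(s_h,a_h)$, the user forms
$$X_h=\phi_V\phi_V^\top/H^2,\qquad Y_h=\phi_V\,V(s_{h+1})/H^2.\tag{1}$$
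For a trajectory mechanism she instead forms
$$X_h=\frac1{2D}\sum_{s':\,\phi(s')\neq0}\frac{\phi(s')\phi(s')^\top}{\|\phi(s')\|},\qquad Y_h=\frac{\phi(s_{h+1})}{2D\|\phi(s_{h+1})\|}.\tag{2}$$
The vector $\Psi=(X_h,Y_h)_{h\le H}$ has Euclidean norm at most $\sqrt{2H}$. We call its private version $\widehat\Psi$ *$\nu$-accurate* if
$$\mathbb E\big[e^{\langle v,\widehat\Psi-\Psi\rangle}\,\big|\,\Psi\big]\le e^{\nu^2\|v\|^2}\quad\text{for all }\|v\|\le1/\nu.$$

**Algorithm 1.** Set $\Gamma=C(1+\nu)\sqrt{DK}\log(2HK)$. In episode $k$:

1. Form $\widehat\Lambda_{k,h}=\sum_{j<k}\widehat X_{j,h}$ and $\widehat u_{k,h}=\sum_{j<k}\widehat Y_{j,h}$.
2. Let $\mathcal C_{k,h}=\{\theta\in\Theta:\|\widehat\Lambda_{k,h}\theta-\widehat u_{k,h}\|\le2B\Gamma\}$. If this set is empty, use $\Theta$.
3. For $h=H,\dots,1$, set
$$V_{k,h}(s)=\max_a\Big[\bar r_h(s,a)+\max_{\theta\in\mathcal C_{k,h}}\langle\phi_{V_{k,h+1}}(s,a),\theta\rangle\Big].$$
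4. Each agent plays its component of the maximizing joint action, with a common tie-breaking rule. The user releases $\widehat\Psi$.

Every $\theta\in\Theta$ defines a kernel, so these targets are admissible by backward induction.

## 5 Main Results

The lower bounds rest on three lemmas, proved in Appendices A–C. The first lets the environment dictate the distribution of the agents' choice while still offering many options.

**Lemma 1.** Let $\Omega$ be finite, and let $\pi_R$ be a distribution on $R$ for every nonempty $R\subseteq\Omega$. There is a distribution $\lambda$ on nonempty subsets such that $\sum_R\lambda(R)\pi_R$ is uniform on $\Omega$ and $\lambda\{R:|R|\ge\frac34|\Omega|\}\ge\frac14$.

The second says that averaging over a random hyperplane smooths every bounded function, however rough.

**Lemma 2.** Let $x$ be uniform on the unit sphere $S^6\subset\mathbb R^7$. Let $U\in\mathbb R^{m\times7}$ have independent standard normal entries. For a measurable vector-valued $f$ on $S^6\times\mathbb R^m$ with $\|f\|\le1$ pointwise, put $G(\eta)=\mathbb E_xf(x,Ux+\eta)$. Let $0<t\le1$.

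(a) For $w$ uniform on $[-1,1]^m$, $\ \mathbb E_U\mathbb E_w\|G(tw)-\mathbb E_wG(tw)\|^2\le t^2$.

(b) If $m=1$, then $\mathbb E_U\|G(t)-G(-t)\|^2\le4t^2$.

(c) If $m=1$ and $f$ is scalar and nonnegative, then $\mathbb E_U\big(\sqrt{G(t)}-\sqrt{G(-t)}\big)^2\le Ct^2$.

The third reduces a private mechanism to a family of bounded tests. We write $\mathcal MP$ for the law of the message when the data have law $P$.

**Lemma 3.** Let $\mathcal M$ be $(\epsilon,\delta)$-LDP on a finite input set. There are a distribution $Q_0$ and functions $f_o$ from inputs to $[-1,1]$, depending only on $\mathcal M$, with the following property. For any laws $P$ and $P'=(1+g)P$ of data that determine the input $I$,
$$\chi^2(\mathcal MP'\,\|\,\mathcal MP)\le48\epsilon^2\,\mathbb E_{o\sim Q_0}\big(\mathbb E_P[g\,f_o(I)]\big)^2+48\delta\,\mathbb E_Pg^2.$$

We place the features at distance about $t$ from a random hyperplane. Decisions then matter at order $t$, and the unknown parameter changes the outcome probabilities at order $t$. Lemma 2 costs the mechanism a second factor $t$. Each message therefore carries information of order $t^4$, and regret $t$ per episode persists for $t^{-4}$ episodes.

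To obtain the sharp dependence on dimension, the environment also tilts the feature distribution. The tilt cancels the information in the correlation between features and outcomes.

**Theorem 1.** Let $D\ge10$. For every $(\epsilon,\delta)$-LDP value-targeted mechanism and every server, there are an MDP with at most $2^d$ actions per agent and an environment such that
$$R_K\ge cHB\min\Big\{\frac K{\sqrt D},\ \frac{(DK)^{3/4}}{\sqrt\epsilon},\ \sqrt{\frac{DK}\delta}\Big\}.$$

**Theorem 2.** Let $D\ge9$, and fix $K,\epsilon,\delta$ and $L\ge1$. There are features and rewards, with at most two actions per agent, such that every trajectory mechanism and every server satisfy the following for some parameter and environment.

(i) If the mechanism is $(\epsilon,\delta)$-LDP, then $R_K\ge cH\min\{K,\ K^{3/4}/\sqrt\epsilon,\ \sqrt{K/\delta}\}$.

(ii) If the mechanism has leakage at most $L$, then $R_K\ge cHK^{3/4}/L^{1/4}$.

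Both statements also hold for value-targeted mechanisms.

The proofs are in Appendices D and E. The corresponding upper bounds are proved in Appendix F.

**Proposition 1.** With a $\nu$-accurate mechanism, Algorithm 1 has regret
$$\widetilde O\big(\kappa H^2B(DK)^{3/4}\sqrt{1+\nu}\big),$$
where $\kappa=1$ for (1) and $\kappa=2D$ for (2). In both classes there is also a $(0,\delta)$-LDP mechanism and a server with regret $\widetilde O(H^2D\sqrt{K/\delta})$.

## 6 Mechanisms with Unbounded and Bounded Support

**Pure privacy.** We use a Gaussian variant of the randomizer of Duchi et al. (2013). Let $\tau=\tanh(\epsilon/2)$ and let $\varphi$ be the standard normal density. Draw $Z$ from the density
$$\varphi(Z)\Big(1+\tau\frac{\|\Psi\|}{\sqrt{2H}}\operatorname{sgn}\langle Z,\Psi\rangle\Big),$$
and release $\widehat\Psi=\sqrt{\pi H}\,Z/\tau$. Density ratios are at most $(1+\tau)/(1-\tau)=e^\epsilon$. The release is unbiased and the density of $Z$ is at most $2\varphi$, so $\nu=O(\sqrt H/\epsilon)$.

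**Gaussian noise.** The Gaussian mechanism (Dwork and Roth, 2014) is $(\epsilon,\delta/2)$-LDP with $\nu=O(\sqrt{H\log(2/\delta)}/\epsilon)$.

**Bounded noise.** Condition this Gaussian noise on a centered cube of probability $1-\delta/10$. Every output probability changes by at most $\delta/10$, so the result is $(\epsilon,\delta)$-LDP. The coordinates remain independent and symmetric, and their even moments decrease. The same $\nu$ therefore applies.

Bounded additive noise always has $\delta>0$, because a shift moves its support. This includes the bounded Laplace mechanism, contrary to Theorem 8 of Anonymous (2025). Our bounds refer to the true privacy parameters.

## 7 Comparison of Regret Across Mechanisms

**Theorem 3.** Let $nd\ge10$ and $B=\sqrt{nd}$, and put
$$\Phi=\min\big\{K,\ (nd)^{5/4}K^{3/4}/\sqrt\epsilon,\ nd\sqrt{K/\delta}\big\}.$$
The minimax regret over $(\epsilon,\delta)$-LDP value-targeted mechanisms and all servers lies between $cH\Phi$ and $\widetilde O(H^{9/4}\Phi)$.

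This follows from Theorem 1, Proposition 1 with the pure mechanism of Section 6, and $R_K\le HK$. When $\delta\le\epsilon/\sqrt{ndK}$, the third term of $\Phi$ is at least the second. In that range, Gaussian noise and its bounded version are both optimal up to logarithmic factors for fixed $H$.

| Privacy | Minimax regret | Attained by |
|---|---|---|
| $(\epsilon,0)$ | $(nd)^{5/4}K^{3/4}/\sqrt\epsilon$ | the pure mechanism |
| $0<\delta\le\epsilon/\sqrt{ndK}$ | $(nd)^{5/4}K^{3/4}/\sqrt\epsilon$ | Gaussian or bounded noise |
| $\delta>\epsilon/\sqrt{ndK}$ | $nd\sqrt{K/\delta}$ | releasing a $\delta$ fraction of records |

*Table 1: Rates for fixed $H$, up to logarithmic factors and capped at $K$.*

**Corollary 1.** Fix $H$, $n$ and $d$ with $nd\ge9$. Add independent Gaussian, Laplace, uniform or bounded Laplace noise to the entries of (1), with any scale and endpoints that do not depend on $K$. The best server then has worst-case regret $\widetilde\Theta(K^{3/4})$.

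Indeed, each noise is $\nu$-accurate for a constant $\nu$. Its joint density $q$ also satisfies $\int\sup_{\|v\|\le\sqrt{2H}}q(o-v)\,do<\infty$, so its leakage is bounded by a constant. Proposition 1 and Theorem 2(ii) apply.

**Remark 1.** With $B=H=2$, the instance in Theorem 1 is a linear contextual bandit whose features and parameter lie in the unit ball. Thus, for large $K$ and small $\delta$, the order $(DK)^{3/4}$ of Zheng et al. (2020) is optimal for their architecture against adaptive contexts.

The proof also gives a result for independent data. It raises the $K^{-1/3}$ bound of Li et al. (2024) to $K^{-1/4}$, in a larger constant dimension, and extends it from Laplace noise to every fixed mechanism.

**Corollary 2.** Consider pairs $(z,y)$ with $z$ in the unit ball of $\mathbb R^8$, $y=\pm1$ and $\mathbb E[y|z]=\langle z,\vartheta\rangle$. For every $(\epsilon,0)$-LDP mechanism and every $K$, there is a law of $z$ with the following property. Every estimator based on $K$ independent privatized pairs satisfies, for some $\|\vartheta\|\le1$,
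$$\mathbb E|\langle z,\widehat\vartheta-\vartheta\rangle|\ge c\min\{1,(\epsilon^2K)^{-1/4}\},$$
where $z$ is a fresh draw.

## 8 Discussions

**Conclusions.** The factors $K^{3/4}$ and $n^{5/4}$ in the regret of MA-LDP are inherent in its architecture. At small $\delta$, no change of noise, statistic or server removes them.

**Future Works.** The dependence on the horizon lies between $H$ and $H^{9/4}$. For trajectory mechanisms, the sharp dependence on dimension is open.

**Limitations.** The regret lower bounds use the environment's view of the broadcast policy. They make no claim about i.i.d. initial states or a server that conceals a random policy, and we do not expect them to extend to those settings. The upper bound assumes known rewards and exact planning.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

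Anonymous (2025). MA-LDP: Regret minimization in decentralized multi-agent locally differentially private reinforcement learning. Submission to AISTATS 2025.

Bogomolnaia, A. and Moulin, H. (2001). A new solution to the random assignment problem. *Journal of Economic Theory*, 100.

Bun, M., Nelson, J., and Stemmer, U. (2018). Heavy hitters and the structure of local privacy. *PODS*.

Chen, F., Li, J., Rakhlin, A., and Simchi-Levi, D. (2025). Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115.

Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.

Daniely, A. and Feldman, V. (2019). Locally private learning without interaction requires separation. *NeurIPS*.

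Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2013). Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9.

Garcelon, E., Perchet, V., Pike-Burke, C., and Pirotta, M. (2021). Local differential privacy for regret minimization in reinforcement learning. *NeurIPS*.

Issa, I., Wagner, A. B., and Kamath, S. (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66.

Li, J., Simchi-Levi, D., and Wang, Y. (2024). On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413.

Liao, C., He, J., and Gu, Q. (2021). Locally differentially private reinforcement learning for linear mixture Markov decision processes. arXiv:2110.10133.

Richard, H. (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.

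Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Zheng, K., Cai, T., Huang, W., Li, Z., and Wang, L. (2020). Locally differentially private (contextual) bandits learning. *NeurIPS*.

# Appendix

## A Proof of Lemma 1

Give each element of $\Omega$ a stock of $1/|\Omega|$. Let $R$ be the set of elements with positive stock. Consume each $\omega\in R$ at rate $\pi_R(\omega)$ until some stock runs out, then update $R$ and repeat. The total rate is one, so the process ends at time one, after at most $|\Omega|$ phases.

Let $\lambda(R)$ be the duration of the phase with set $R$. Every stock is consumed exactly, so $\sum_R\lambda(R)\pi_R(\omega)=1/|\Omega|$. Until time $1/4$ the remaining stock is at least $3/4$, which forces $|R|\ge\frac34|\Omega|$. ∎

## B Proof of Lemma 2

First convolve $f$ in its second argument with a narrow Gaussian. This preserves the norm bound and nonnegativity, and makes all derivatives in that argument bounded. As the width tends to zero, the smoothed functions converge to $f$ almost everywhere. Since $(x,Ux+\eta)$ has a density, the corresponding $G(\eta)$ converge in $L^2$ for each $\eta$. All three claims pass to this limit, so we may assume that $f$ is smooth.

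Fix $\eta$ and expand $f(x,v+\eta)=\sum_\alpha g_\alpha(x)h_\alpha(v)$ in the orthonormal Hermite basis of $\mathbb R^m$. Then $\sum_\alpha\|g_\alpha(x)\|^2\le1$ and $\partial_jh_\alpha=\sqrt{\alpha_j}\,h_{\alpha-e_j}$.

Let $x'$ be an independent copy of $x$. Given $x,x'$, the vectors $Ux$ and $Ux'$ are standard Gaussian with cross-covariance $\langle x,x'\rangle I$. Hence
$$\mathbb E_U[h_\alpha(Ux)h_{\alpha'}(Ux')]=\mathbf 1\{\alpha=\alpha'\}\langle x,x'\rangle^{|\alpha|}.$$
Summing over all ordered partial derivatives of order $r$ gives
$$\mathbb E_U\|\nabla^rG(\eta)\|^2=\sum_{k\ge0}\frac{(k+r)!}{k!}\sum_{|\alpha|=k+r}\mathbb E_{x,x'}\big[\langle g_\alpha(x),g_\alpha(x')\rangle\langle x,x'\rangle^k\big].$$

For fixed $x$, the variable $\langle x,x'\rangle$ has density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Therefore
$$\gamma_k:=\mathbb E_{x'}|\langle x,x'\rangle|^k=\frac{15}{(k+1)(k+3)(k+5)}.$$
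Use $|\langle g_\alpha(x),g_\alpha(x')\rangle|\le\frac12(\|g_\alpha(x)\|^2+\|g_\alpha(x')\|^2)$ to obtain
$$\mathbb E_U\|\nabla^rG(\eta)\|^2\le\sup_{k\ge0}\frac{(k+r)!}{k!}\gamma_k\le\begin{cases}1,&r\le1,\\15,&r=2,3.\end{cases}\tag{3}$$

Part (a) follows from (3) and the Poincaré inequality on $[-1,1]^m$, whose constant is $4/\pi^2<1$. Part (b) follows by integrating $G'$ over $[-t,t]$ and applying Cauchy–Schwarz.

For (c), let $A=\max_{[-2,2]}(G+|G''|)$. The one-dimensional Sobolev inequality gives $A^2\le C\sum_{r\le3}\int_{-2}^2|G^{(r)}|^2$. Thus $\mathbb E_UA\le C$ by (3).

We now use Glaeser's classical argument. For $|\eta|\le1$ and $0<\tau\le1$,
$$0\le G(\eta\pm\tau)\le G(\eta)\pm\tau G'(\eta)+A\tau^2/2.$$
Taking $\tau=\sqrt{G(\eta)/A}$ gives $|G'(\eta)|\le\frac32\sqrt{AG(\eta)}$. This also holds where $G(\eta)=0$, since $G'$ vanishes there. So $\sqrt G$ is $\sqrt A$-Lipschitz on $[-1,1]$, which proves (c). ∎

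## C Proof of Lemma 3

Let $q_I$ be the output densities. Fix any input, and let $Q_0$ and $q_0$ be its output law and density. Clip $q_I$ to the interval $[e^{-\epsilon}q_0,e^\epsilon q_0]$, and call the remainder $e_I$. Since $e^\epsilon-1\le2\epsilon$, we can write
$$q_I(o)=q_0(o)\big(1+2\epsilon f_o(I)\big)+e_I(o),\qquad|f_o|\le1.$$
Privacy gives $\int|e_I|\le2\delta$. Also $|e_I|\le q_I+q_0$.

Put $\bar q=\mathbb E_Pq_I$. The divergence equals $\int(\mathbb E_P[gq_I])^2/\bar q$. Since $\mathbb E_Pg=0$,
$$\mathbb E_P[gq_I]=2\epsilon q_0\,\mathbb E_P[gf_o]+\mathbb E_P[ge_I].$$

On the set $\{\bar q\ge q_0/6\}$, Cauchy–Schwarz gives $(\mathbb E_P[ge_I])^2\le7\bar q\,\mathbb E_P[g^2|e_I|]$. This set therefore contributes at most
$$48\epsilon^2\,\mathbb E_{o\sim Q_0}(\mathbb E_P[gf_o])^2+28\delta\,\mathbb E_Pg^2.$$

Let $E$ be the complementary set. Privacy gives
$$Q_0(E)\le e^\epsilon\int_E\bar q+\delta\le\tfrac12Q_0(E)+\delta.$$
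Hence $Q_0(E)\le2\delta$, and $\int_Eq_I\le7\delta$ for every $I$. By Cauchy–Schwarz the integrand is at most $\mathbb E_P[g^2q_I]$, so $E$ contributes at most $7\delta\,\mathbb E_Pg^2$. ∎

## D Proof of Theorem 1

### D.1 Table MDPs

There are two absorbing states $y\in\{+1,-1\}$, each with a single action. The reward is one at $+1$ and zero everywhere else. Every other state is a *table* $T$, which assigns to each joint action $a$ a vector $T(a)$ in the unit ball of $\mathbb R^{D-1}$. The nonzero features and the parameter are
$$\phi(y|T,a)=\tfrac12\big(1,\,yT(a)\big),\qquad\phi(y|y)=(1,0),\qquad\theta_h^\star=(1,\vartheta).$$
For $0\le V\le H$ we have $\|\phi_V(T,a)\|^2\le\frac12(V(+1)^2+V(-1)^2)\le H^2$. The MDP is therefore valid if $\|\vartheta\|\le B/2$ and $|\langle T(a),\vartheta\rangle|\le1$ for all $T,a$.

Playing $a$ at an initial table $T$ produces an outcome $y$ with mean $\langle T(a),\vartheta\rangle$. The regret is
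$$\frac{H-1}2\Big(\max_{a'}\langle T(a'),\vartheta\rangle-\langle T(a),\vartheta\rangle\Big).\tag{4}$$
Admissibility forces $V^i_{k,h}(+1)=H-h+1$ and $V^i_{k,h}(-1)=0$. The record is thus a fixed function of $(T(a),y)$, and we regard $\mathcal M$ as acting on this pair.

To keep the state space finite, tables store rounded vectors. Let $[z]$ be $z$ rounded toward zero on a fixed grid, with $\|[z]-z\|\le\rho$. We analyze an *ideal process* in which the policy and the mechanism see $[z]$, while the outcome mean and (4) are computed from $z$.

The real and ideal processes can be coupled to agree in all episodes with probability at least $1-KB\rho$. Their expected regrets then differ by $O(HK^2B\rho)$. Our bounds for the ideal process do not depend on $\rho$. We fix $\rho$ in advance, small enough that at most a factor two is lost.

### D.2 The instance

Let $m=\lfloor D/2\rfloor-4\ge D/11$, and let $\mathcal A^i=\{\pm1\}^d$ at tables. Put
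$$b=\frac B{40\sqrt m}\le\frac18,\qquad t=10^{-3}\min\Big\{\frac1{\sqrt m},\ \Big(\frac{m^3}{\epsilon^2K}\Big)^{1/4},\ \Big(\frac m{\delta K}\Big)^{1/2}\Big\}.$$
A *key* is a pair $(U,J)$, with $U\in\mathbb R^{m\times7}$, $\|U\|_F^2\le14m$ and $J\in[m]$. We choose it in D.4, and the server may know it.

For $x\in S^6$, $\beta\in\{\pm1\}^m$, $w\in[-1,1]^m$ and a hidden vector $\sigma\in\{\pm1\}^m$, define
$$z(x,\beta,w)=\frac15\Big(x,\ \frac{Ux+tw}{\sqrt m},\ \frac\beta{\sqrt m}\Big),\qquad\vartheta_\sigma=5b\Big(-\frac{U^\top\sigma}{\sqrt m},\ \sigma,\ \sqrt m\,e_J\Big).$$
Pad both vectors with zeros if necessary. Then $\|z\|\le1$ and $\|\vartheta_\sigma\|\le20b\sqrt m=B/2$. Moreover,
$$\langle z,\vartheta_\sigma\rangle=b\big(\beta_J+\ell_\sigma(w)\big),\qquad\ell_\sigma(w)=\frac t{\sqrt m}\langle\sigma,w\rangle,\qquad|\ell_\sigma|\le\frac12.$$
The tables are all maps from joint actions to roundings of such vectors $z$. The MDP is valid for every $\sigma$. We draw $\sigma$ uniformly.

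Let $\mu$ be the uniform law of $(x,\beta,w)$, and define the tilted law $\mu_\sigma=(1-\beta_J\ell_\sigma)\mu$. This is a probability measure with $\mu_\sigma\ge\mu/2$.

### D.3 The environment

In each episode the environment tosses a fair coin.

On tails, it draws $(x,\beta,w)$ from the probability measure $2\mu_\sigma-\mu$. It presents the constant table with entry $[z(x,\beta,w)]$, which causes no regret.

On heads, it draws $x$, $\beta$ and $\xi\in[0,1]^m$ uniformly. For every nonempty $R\subseteq\{\pm1\}^m$, fix a surjection $\iota_R$ from joint actions onto $R$. Define
$$T_R(a)=[z(x,\beta,\xi\circ\iota_R(a))],$$
where $\circ$ is the coordinatewise product. Let $\pi_R$ be the law of $\iota_R(a)$ when the broadcast policy acts at $T_R$. The environment draws $R$ from the distribution of Lemma 1 and presents $T_R$. This step does not use $\sigma$.

By Lemma 1, the played sign vector is uniform given $(x,\beta,\xi)$, the past and $\sigma$. So on heads the played triple, with $w=\xi\circ\iota_R(a)$, has law $\mu$. Overall it has law $\mu_\sigma$, whatever policy was broadcast.

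Let $P_\sigma$ be the resulting law of $(x,\beta,w,y)$. Given $\sigma$, the messages are i.i.d. with law $\mathcal MP_\sigma$ and independent of the server's random seed.

### D.4 The information in a message

Relative to $\mu$ and a uniform $y$, the density of $P_\sigma$ is
$$p_\sigma=(1-\beta_J\ell_\sigma)\big(1+yb(\beta_J+\ell_\sigma)\big)=1+yb\beta_J-\beta_J\big(\ell_\sigma+yb\,\ell_\sigma^2\big).$$
The tilt has cancelled the term $yb\ell_\sigma$. Every remaining term that involves $\sigma$ contains the hidden coordinate $\beta_J$.

Let $\bar P=\mathbb E_\sigma P_\sigma$, with density $\bar p$. The product form gives $\bar p\ge1/3$, and
$$p_\sigma-\bar p=-\beta_J\Big(\frac t{\sqrt m}\sum_j\sigma_jw_j+\frac{2ybt^2}m\sum_{i<j}\sigma_i\sigma_jw_iw_j\Big).\tag{5}$$
Put $g_\sigma=p_\sigma/\bar p-1$. The monomials in $\sigma$ are orthonormal, so
$$\mathbb E_\sigma\mathbb E_{\bar P}\,g_\sigma^2\le3\big(t^2/3+2b^2t^4/9\big)\le2t^2.\tag{6}$$

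Apply Lemma 3 to $\mathcal M$ on all pairs consisting of a grid point of the unit ball and a sign. The tests $f_o$ do not depend on the key. Fix $o$, and let $F(x,v,\beta,y)$ be the value of $f_o$ at
$$\Big(\Big[\tfrac15\big(x,\,v/\sqrt m,\,\beta/\sqrt m\big)\Big],\ y\Big).$$
Set $F=0$ when the unrounded vector is outside the unit ball. Define
$$f_J^0(x,v)=\mathbb E_{\beta,y}[\beta_JF],\qquad f_J^1(x,v)=\mathbb E_{\beta,y}[y\beta_JF].$$
By Bessel's inequality, the vector $f=(f_J^0,f_J^1)_{J\le m}$ has norm at most one pointwise. Let $G=(G_J^0,G_J^1)_{J\le m}$ be its average, as in Lemma 2. By (5),
$$\begin{aligned}\mathbb E_\sigma\big(\mathbb E_{\bar P}[g_\sigma f_o]\big)^2&=\frac{t^2}m\sum_j\big(\mathbb E_w[w_jG_J^0(tw)]\big)^2+\frac{4b^2t^4}{m^2}\sum_{i<j}\big(\mathbb E_w[w_iw_jG_J^1(tw)]\big)^2\\&\le\frac{t^2}m\Big(\operatorname{Var}_wG_J^0(tw)+\operatorname{Var}_wG_J^1(tw)\Big).\end{aligned}$$
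The last step is Bessel's inequality again. The functions $w_j$ and $w_iw_j$ are orthogonal, have mean zero and have norm at most one.

Average over $o\sim Q_0$, a uniform $J$ and a Gaussian $U$. By Lemma 2(a), the last expression has mean at most $t^4/m^2$. Markov's inequality gives $\|U\|_F^2\le14m$ with probability at least $1/2$. Hence some key satisfies
$$\mathbb E_o\mathbb E_\sigma\big(\mathbb E_{\bar P}[g_\sigma f_o]\big)^2\le2t^4/m^2.$$

Fix this key. Let $\mathcal H$ consist of the server's seed and all $K$ messages. Lemma 3, (6) and $\mathrm{KL}\le\chi^2$ bound the mutual information:
$$\mathrm I(\sigma;\mathcal H)\le K\,\mathbb E_\sigma\chi^2(\mathcal MP_\sigma\|\mathcal M\bar P)\le96K\Big(\frac{\epsilon^2t^4}{m^2}+\delta t^2\Big)\le\frac m{2048}.\tag{7}$$

### D.5 The regret

Fix an episode and condition on heads. Put $M(\sigma)=\max_{\omega\in R}\langle\sigma,\xi\circ\omega\rangle$. The played $w$ is uniform given $\sigma$, so $\mathbb E\langle\sigma,w\rangle=0$. By (4), the expected regret of the episode is
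$$\frac{H-1}2\cdot\frac{bt}{\sqrt m}\,\mathbb EM(\sigma).$$

Let $\sigma'$ be an independent uniform sign vector. The sum $M(\sigma')+M(-\sigma')$ is always nonnegative. It equals $2\|\xi\|_1$ when both $\sigma'$ and $-\sigma'$ lie in $R$. If $|R|\ge\frac34 2^m$, this has probability at least $1/2$, so $\mathbb E_{\sigma'}M(\sigma')\ge\|\xi\|_1/2$. Lemma 1 then gives
$$\mathbb EM(\sigma')\ge\tfrac18\,\mathbb E\|\xi\|_1=m/16.$$

We compare $\sigma$ with $\sigma'$ as in Russo and Zou (2016). For fixed $(\xi,R)$, flipping one coordinate changes $M$ by at most two. The bounded differences inequality gives
$$\log\mathbb E_{\sigma'}\exp\big(\tau(M(\sigma')-\mathbb E_{\sigma'}M(\sigma'))\big)\le\tau^2m/2\quad\text{for all real }\tau.$$
Apply the Donsker–Varadhan inequality to the conditional law of $\sigma$ given $(\xi,R)$, average, and optimize over $\tau$. This yields
$$\mathbb EM(\sigma)\ge\mathbb EM(\sigma')-\sqrt{2m\,\mathrm I(\sigma;\xi,R)}.$$

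The pair $(\xi,R)$ is generated from the past and fresh randomness, without using $\sigma$. By data processing and (7), $\mathbb EM(\sigma)\ge m/32$. Heads has probability $1/2$, so the ideal regret averaged over $\sigma$ is at least
$$\frac{K(H-1)bt\sqrt m}{128}=\frac{K(H-1)Bt}{5120}.$$
Some $\sigma$ attains this average. Substituting $t$ and using $D/11\le m\le D$ proves the theorem. ∎

## E Proofs of Theorem 2 and Corollary 2

**The instance.** We use the MDP of D.1 with $\mathcal A^i=\{\pm1\}$ at tables. Call the joint action $(1,\dots,1)$ *risky*. For each grid point $\zeta$ in the unit ball of $\mathbb R^8$, there is one table. It assigns $\zeta$, padded with zeros, to the risky action and $0$ to every other action.

A key is a vector $u\in\mathbb R^7$ with $\|u\|^2\le14$. The feature map does not depend on it. Fix $t\le1$. For $x\in S^6$ and $w,\sigma\in\{\pm1\}$, put
$$z=\tfrac15\big(x,\ \langle u,x\rangle+tw\big),\qquad\vartheta_\sigma=\tfrac\sigma4(-u,1).$$
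Both vectors have norm at most one, so the MDP is valid. Also $\langle z,\vartheta_\sigma\rangle=\sigma tw/20$. Let $\mu$ be the uniform law of $(x,w)$. By D.1, a value-targeted mechanism acts here as a trajectory mechanism.

**The environment.** Let $p(\zeta)$ be the probability that the broadcast policy takes the risky action at $\zeta$.

If $p([z])=0$ with positive $\mu$-probability, draw $(x,w)$ from $\mu$ conditioned on that event, and set $\alpha=0$. Otherwise set $\alpha=1/\mathbb E_\mu[1/p([z])]\le1$, and draw $(x,w)$ from $\alpha\mu/p([z])$. Present the table of $[z]$.

In both cases, the law of $(x,w)$ restricted to the event of a risky action is $\alpha\mu$. The rule does not use $\sigma$.

Given the past, let $P_\sigma$ be the law of the ideal episode, and let $P_0$ be its law when $\vartheta=0$. Then $P_\sigma=(1+g)P_0$ with
$$g=\mathbf 1\{\text{risky}\}\,y\sigma tw/20.$$

**Information in case (i).** Take the tests $f_o$ of Lemma 3. Let $G_o$ be the average, as in Lemma 2 with $m=1$, of the function
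$$(x,v)\mapsto\tfrac12\sum_{y=\pm1}y\,f_o\big([(x,v)/5],\text{risky},y\big),$$
set to zero when $(x,v)/5$ is outside the unit ball. Then
$$\mathbb E_{P_0}[gf_o]=\frac{\alpha\sigma t}{40}\big(G_o(t)-G_o(-t)\big),\qquad\mathbb E_{P_0}g^2\le\frac{t^2}{400}.$$
A Gaussian $u$ is a key with probability at least $1/2$. By Lemma 2(b), some key has $\mathbb E_o(G_o(t)-G_o(-t))^2\le8t^2$. For this key and every policy, Lemma 3 gives
$$\chi^2(\mathcal MP_\sigma\|\mathcal MP_0)\le\epsilon^2t^4+\delta t^2.$$

**Information in case (ii).** Let $G_{o,y}$ be the analogous average of the output density $q_{([(x,v)/5],\,\text{risky},\,y)}(o)$. The density of $\mathcal MP_\sigma-\mathcal MP_0$ is
$$\frac{\alpha\sigma t}{80}\sum_yy\big(G_{o,y}(t)-G_{o,y}(-t)\big).$$
The density of $\mathcal MP_0$ is at least $\frac\alpha4\sum_y(G_{o,y}(t)+G_{o,y}(-t))$. Factor each difference as a difference of squares and apply Cauchy–Schwarz. This gives
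$$\chi^2(\mathcal MP_\sigma\|\mathcal MP_0)\le t^2\sum_y\int\Big(\sqrt{G_{o,y}(t)}-\sqrt{G_{o,y}(-t)}\Big)^2do.$$
The right side does not depend on the policy. Apply Lemma 2(c) to the output density divided by $q^*(o)$. The mean of the right side over a Gaussian $u$ is at most $CLt^4$. Hence, for some key, the divergence is at most $2CLt^4$ under every policy.

**The regret.** In case (i), take $t=c\min\{1,(\epsilon^2K)^{-1/4},(\delta K)^{-1/2}\}$. In case (ii), take $t=c(LK)^{-1/4}$.

Let $\mathbf P_\sigma$ and $\mathbf P_0$ be the laws of the seed and all messages. For small $c$, the chain rule gives $\mathrm{KL}(\mathbf P_\sigma\|\mathbf P_0)\le1/8$. Pinsker's inequality and the triangle inequality then give $\mathrm{TV}(\mathbf P_+,\mathbf P_-)\le1/2$.

Given any past, the conditional regrets under $\sigma=+1$ and $\sigma=-1$ are nonnegative. By (4), they sum to $(H-1)t/40$. The two total regrets therefore sum to at least $K(H-1)t/80$, which proves Theorem 2.

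For Corollary 2, take $p\equiv1$. The pairs $([z],y)$ are then i.i.d. For any estimate, the mean absolute errors under the two signs sum to at least
$$\mathbb E_\mu|\langle[z],\vartheta_+-\vartheta_-\rangle|\ge t/10-2\rho.$$
The two laws of the messages are within $1/2+O(K\rho)$ in total variation. The claim follows for small $\rho$. ∎

## F Proof of Proposition 1

**The statistics.** Both (1) and (2) satisfy
$$X_h\succeq0,\quad\operatorname{tr}X_h\le1,\quad\|Y_h\|\le1,\quad\mathbb E[Y_h\mid\text{past},s_h,a_h]=X_h\theta_h^\star,\quad\phi_V\phi_V^\top\preceq\kappa^2H^2X_h.$$
This is immediate for (1). For (2), apply the feature bound to $H$ times the indicator that a given coordinate of $\phi(s')$ is positive, and then negative. This shows that $\sum_{s'}\|\phi(s')\|\le2D$. The trace bound follows, and Cauchy–Schwarz gives the last inequality.

**Confidence sets.** We may assume $K\ge D$, since otherwise the claimed bound exceeds $HK$. Let $\Lambda_{k,h}=\sum_{j<k}X_{j,h}$. Apply the martingale Bernstein inequality in each direction, or pair of directions, from a $1/4$-net of the unit sphere. With probability at least $1-1/K$, for all $k$ and $h$,
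$$\|\widehat\Lambda_{k,h}-\Lambda_{k,h}\|_{\mathrm{op}}\le\Gamma,\qquad\|\widehat u_{k,h}-\Lambda_{k,h}\theta_h^\star\|\le\Gamma.$$
On this event $\theta_h^\star\in\mathcal C_{k,h}$, so $V_{k,h}\ge V_h^\star$ by backward induction. Every $\theta\in\mathcal C_{k,h}$ satisfies $\|\Lambda_{k,h}(\theta-\theta_h^\star)\|\le6B\Gamma$, and hence
$$\|\theta-\theta_h^\star\|^2_{\Lambda_{k,h}+\Gamma I}\le16B^2\Gamma.$$

**Regret.** Define
$$\Delta_{k,h}=\max_{\theta\in\mathcal C_{k,h}}\langle\phi_{V_{k,h+1}}(s_h^k,a_h^k),\theta-\theta_h^\star\rangle\le H.$$
Telescoping the Bellman equations gives $\mathbb E[V_{k,1}(s_1^k)-V_1^{\pi_k}(s_1^k)]=\mathbb E\sum_h\Delta_{k,h}$. On the event above,
$$\Delta_{k,h}\le4\kappa HB\sqrt{\Gamma\,\omega_{k,h}},\qquad\omega_{k,h}=\operatorname{tr}\big((\Lambda_{k,h}+\Gamma I)^{-1}X_{k,h}\big)\le1.$$
A positive semidefinite $A$ with trace at most one satisfies $\operatorname{tr}A\le2\log\det(I+A)$. Telescoping the determinants gives $\sum_k\omega_{k,h}\le2D\log(1+K)$. The failure event contributes at most $2H^2$ to the regret. By Cauchy–Schwarz,
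$$R_K\le4\kappa H^2B\sqrt{2\Gamma DK\log(1+K)}+2H^2,$$
which is the first claim.

**The $(0,\delta)$ mechanism.** Release the input with probability $\delta$, and a blank symbol otherwise. Let $\Lambda_{k,h}$ now sum the matrices (1) over released episodes only. Let $\widehat\theta_{k,h}$ be the corresponding ridge estimate with regularization one.

We use Theorem 2 of Abbasi-Yadkori et al. (2011). For regressors of norm at most one and conditionally $1$-sub-Gaussian noise, it gives, with probability at least $1-1/(HK)$ and for all $k\le K$,
$$\|\widehat\theta_{k,h}-\theta_h^\star\|_{\Lambda_{k,h}+I}\le\varrho:=B+\sqrt{D\log(1+K)+2\log(HK)}.$$
Take $\mathcal C_{k,h}$ to be the intersection of this ellipsoid with $\Theta$, or $\Theta$ if the intersection is empty. When all these bounds hold, optimism holds and $\Delta_{k,h}\le2H\varrho\sqrt{\omega_{k,h}}$, where $\omega_{k,h}$ is now defined with $\Gamma=1$.

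The release coin of episode $k$ is independent of $\omega_{k,h}$. Therefore
$$\delta\,\mathbb E\sum_k\omega_{k,h}=\mathbb E\sum_{k\text{ released}}\omega_{k,h}\le2D\log(1+K).$$
It follows that
$$R_K\le2H^2\varrho\sqrt{2DK\log(1+K)/\delta}+2H^2.$$
Since $B\le\sqrt D$, this is $\widetilde O(H^2D\sqrt{K/\delta})$. ∎
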